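# Eisenstat SSOR with condition number $O(h^{-1})$ for singular edge element systems on unstructured quasi-uniform tetrahedral meshes

Claude

*Autonomous unpublished manuscript*

**Summary**

We study MINRES with Eisenstat SSOR (E-SSOR) right preconditioning for the singular systems given by lowest order edge elements. The domain is any Lipschitz polyhedron, and the mesh is any quasi-uniform tetrahedral mesh of size $h$. The reluctivity may be discontinuous and anisotropic, but lies between fixed positive bounds. We construct an ordering and a positive diagonal for which the effective condition number is $O(h^{-1})$, compared with order $h^{-2}$ for diagonal scaling. No unknowns or fill-in are added, and the off-diagonal entries of the factors are those of the coefficient matrix. Hence, in exact arithmetic, MINRES approximates a preconditioner weighted least squares solution in $O(h^{-1/2})$ iterations per digit, at the usual cost per iteration. The same bound holds for the real quasistatic $A$–$V$ system when the conductivity also lies between fixed positive bounds. Finally, we show that every such mesh has a reluctivity of bounded contrast for which standard SSOR gives a condition number of order at least $h^{-2}$, for all orderings and relaxation parameters.

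**KEYWORDS**

edge elements, Eisenstat's trick, MINRES method, SSOR preconditioner, symmetric singular systems, unstructured meshes

## 1 | INTRODUCTION

Let $A\in\mathbb R^{n\times n}$ be singular and symmetric positive semidefinite. We are concerned with the system

$$A\boldsymbol x=\boldsymbol b \tag{1}$$

and, when $\boldsymbol b$ is outside the range $R(A)$, with the weighted problem

$$\min_{\boldsymbol x\in\mathbb R^n}\|\boldsymbol b-A\boldsymbol x\|_{M^{-1}}. \tag{2}$$

Order the unknowns and write $A=L+D_0+L^{\mathrm T}$, with $L$ strictly lower triangular and $D_0$ diagonal. For any positive diagonal matrix $D$, the matrix

$$M=(D+L)D^{-1}(D+L^{\mathrm T}) \tag{3}$$

is positive definite. Standard SSOR is, up to a scalar factor, the case $D=D_0/\omega$ with $0<\omega<2$.

Sugihara, Hayami and Zheng [1] proved that right preconditioned MINRES [2] solves (2) without breakdown. They implemented (3) with Eisenstat's trick [3], so that an iteration needs two triangular solves and no separate product with $A$. Their method was effective for edge element systems, but they gave no estimate of its rate. This raises the question of whether (3) can reduce the order of the condition number for such systems, or only a constant factor.

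For scalar model problems, a reduction from $h^{-2}$ to $h^{-1}$ by a choice of $D$ is classical. See Dupont, Kendall and Rachford [4], Axelsson [5] and Gustafsson [6]. Algebraic analyses, including singular problems, are given in [7,8]. This theory rests on M-matrix structure and on fitting the diagonal to one positive vector.

Edge element matrices are not M-matrices, and the dimension of their null space $N(A)$ is proportional to $n$. Incomplete factorizations and symmetric Gauss–Seidel are nevertheless commonly used in electromagnetics [9–11]. To our knowledge, no bound better than $O(h^{-2})$ has been proved for (3) with edge elements on unstructured tetrahedral meshes.

In this paper, we prove the bound $O(h^{-1})$ on every quasi-uniform tetrahedral mesh, for coefficients of bounded contrast. We need no sign condition on the entries, no smoothness of the coefficients and no hierarchy of meshes.

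The proof makes use of the singularity of $A$. A triangular solve can carry a large signal along a path in the form of a discrete gradient, which has no energy. Small changes in $D$ make this signal produce a chosen coarse basis function on a nearby surface. By using nested surfaces, one triangular solve applies a whole multilevel basis.

Several ingredients come from earlier work. Fitting $D$ to a given vector is the idea of modified factorizations [4–6]. Coarse functions supported on the edges between vertex aggregates appear in Reitzinger and Schöberl [12]. The use of regular decompositions follows Hiptmair and Xu [13]. Griebel [14] interpreted multilevel methods as relaxation on an enlarged semidefinite system, whereas our system is not enlarged.

Multigrid and auxiliary space methods [13,15] attain mesh-independent rates by using additional operators. See [16] for recent algebraic work. We do not claim to outperform these methods. Our subject is what the single sweep (3) can achieve.

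### 1.1 | Application 1 (static magnetic fields)

We make the following assumptions throughout.

- $\Omega\subset\mathbb R^3$ is a bounded Lipschitz polyhedron.
- The mesh is conforming. Each tetrahedron has diameter at most $h$ and contains a ball of radius $\gamma_0h$.
- The reluctivity $\mu$ is a measurable symmetric matrix function with eigenvalues in $[\mu_0,\mu_1]$, where $\mu_0>0$.
- The boundary condition is natural on all of $\partial\Omega$, or homogeneous essential on all of $\partial\Omega$.

Let $\boldsymbol x_h$ be the lowest order Nédélec field [17] whose edge integrals are the entries of $\boldsymbol x$. The static matrix is defined by

$$\boldsymbol x^{\mathrm T}A\boldsymbol x=\int_\Omega(\nabla\times\boldsymbol x_h)\cdot\mu(\nabla\times\boldsymbol x_h). \tag{4}$$

Let $G$ map a vertex function to its differences along the oriented edges. Then $AG=0$.

### 1.2 | Application 2 (quasistatic fields)

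Let the conductivity satisfy $0<\sigma_0\le\sigma\le\sigma_1$ in $\Omega$. With a piecewise linear scalar potential $V_h$, the real $A$–$V$ formulation has the quadratic form

$$\boldsymbol x^{\mathrm T}A\boldsymbol x+\int_\Omega\sigma\,|\boldsymbol x_h+\nabla V_h|^2. \tag{5}$$

It arises, for instance, in an implicit time step. Its matrix $\mathcal A$ is also singular.

Below, $c$, $C$ and the constants in $O(\cdot)$ depend only on $\Omega$, $\gamma_0$ and the bounds on the coefficients.

## 2 | MINRES WITH E-SSOR RIGHT PRECONDITIONING

Let $\kappa$ be the ratio of the largest to the smallest nonzero eigenvalue of $M^{-1}A$, and let $\boldsymbol r_*$ be the optimal residual of (2). The residuals $\boldsymbol r_j$ of right preconditioned MINRES satisfy

$$\|\boldsymbol r_j-\boldsymbol r_*\|_{M^{-1}}\le2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^j\|\boldsymbol r_0-\boldsymbol r_*\|_{M^{-1}}. \tag{6}$$

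Indeed, $AM^{-1}\boldsymbol r_*=\boldsymbol0$, and $\boldsymbol r_*$ is $M^{-1}$-orthogonal to $R(A)$. Thus the method minimizes the $R(A)$ component of the residual [1], and the Chebyshev bound applies to that component.

We describe an ordering by its reverse, which we call the *schedule*. This is the order in which backward substitution visits the unknowns. Write $j\prec k$ if $j$ is scheduled before $k$, and put

$$f_k(\boldsymbol x)=\sum_{j\prec k}a_{kj}x_j,\qquad \xi_k(\boldsymbol x)=\frac{d_kx_k+f_k(\boldsymbol x)}{\sqrt{d_k}}. \tag{7}$$

Then $\boldsymbol x^{\mathrm T}M\boldsymbol x=\|\xi(\boldsymbol x)\|^2$. Here $\|\cdot\|$ is the Euclidean norm for vectors and the $L^2$ norm for functions. A set used as a subscript restricts the norm to that set. We also write $\|\boldsymbol x\|_A^2=\boldsymbol x^{\mathrm T}A\boldsymbol x$.

**Lemma 1.** *Suppose that every $\boldsymbol x$ satisfies*

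$$\|\boldsymbol x\|_A^2\le C_1\|\xi(\boldsymbol x)\|^2,\qquad \min_{\boldsymbol z\in N(A)}\|\xi(\boldsymbol x+\boldsymbol z)\|^2\le C_2\|\boldsymbol x\|_A^2 .$$

*Then the nonzero eigenvalues of $M^{-1}A$ lie in $[1/C_2,C_1]$.*

*Proof.* The upper bound follows from the Rayleigh quotient. An eigenvector with nonzero eigenvalue is $M$-orthogonal to $N(A)$. For such a vector, the minimum is attained at $\boldsymbol z=\boldsymbol0$, which gives the lower bound. □

## 3 | E-SSOR FOR THE STATIC PROBLEM

**Theorem 1.** *Let $A$ be given by (4), under the assumptions of Section 1.1. There are an ordering and a positive diagonal matrix $D$ such that the nonzero eigenvalues of $M^{-1}A$ lie in $[ch,C]$. They can be constructed from $A$ and the mesh in $O(n\log n)$ operations, and $ch^4a_{kk}\le d_k\le Ca_{kk}$ for all $k$.*

*Consequently, in exact arithmetic, for every $\boldsymbol b$ and every initial vector, right preconditioned MINRES reduces $\|\boldsymbol r_j-\boldsymbol r_*\|_{M^{-1}}$ by a factor $\varepsilon\le1/2$ in $O(h^{-1/2}\log\varepsilon^{-1})$ iterations, that is, in $O(n^{7/6}\log\varepsilon^{-1})$ operations.*

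From now on, we dilate $\Omega$ by $\ell=1/h$, which only multiplies $A$ by a scalar. The tetrahedra then have diameter at most 1, and each unit ball meets a bounded number of them.

Write $A=\sum_TA_T$ as a sum of element matrices. Each $A_T$ has bounded entries. Moreover, $\boldsymbol x^{\mathrm T}A_T\boldsymbol x$ is uniformly equivalent to the sum of the squared circulations of $\boldsymbol x$ around the four faces of $T$. Two edges can be coupled only if they lie in a common tetrahedron.

### 3.1 | Scheduling a discrete gradient

Let $\chi$ be the indicator of a set of interior vertices. Put $\boldsymbol\zeta=G\chi$, and call its support $Z$ a *cut*. Every face has either zero or two edges in $Z$. The cut of a single vertex $u$ is its star $\mathrm{st}(u)$.

For $S\subset Z$, let $\boldsymbol\zeta_S$ agree with $\boldsymbol\zeta$ on $S$ and vanish elsewhere. For $k\in Z\setminus S$, put

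$$I_{k,T}(S)=-\zeta_k(A_T\boldsymbol\zeta_S)_k,\qquad I_k(S)=\sum_TI_{k,T}(S).$$

If $S$ is the part of $Z$ scheduled before $k$, then $d_k=I_k(S)$ gives $\xi_k(\boldsymbol\zeta)=0$. We need this value to be positive.

**Lemma 2.** *For every $T$,*

$$\sum_{k\in Z\setminus S}I_{k,T}(S)=\boldsymbol\zeta_S^{\mathrm T}A_T\boldsymbol\zeta_S\ge0. \tag{8}$$

*The sum is at least $c$ if a face of $T$ has one edge in $S$ and one in $Z\setminus S$.*

*In particular, given any nonempty subset of a star, its remaining edges can be added one at a time so that $I_k(S)\ge c_0>0$ at each step.*

*Proof.* Identity (8) follows from $A_T\boldsymbol\zeta=\boldsymbol0$. Around a face of the stated kind, $\boldsymbol\zeta_S$ has circulation $\pm1$. Such a face exists for every nonempty proper subset of a star, because the link of an interior vertex is connected. Sum (8) over $T$ and use the bound on the number of edges in a star. □

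We call such an order of a star a *greedy order*.

### 3.2 | Carrying a signal along a path

A path in the mesh is *induced* if only consecutive vertices of the path are adjacent. The following lemma shows that, up to a gradient, one value of $\xi$ can produce any prescribed vector on the stars of an induced path. The effect of the other values is bounded independently of the length of the path.

**Lemma 3.** *Let $u_0,v_1,u_1,\dots,v_m,u_m$ be an induced path of interior vertices, and let $E$ be the union of their stars. Let $|p_k|\le\alpha$ for all $k$, where $\alpha\ge1$. Suppose that $E$ is scheduled before all other unknowns coupled to it. Then $E$ has a schedule, starting with an edge $k_0$, and diagonal entries with the following properties.*

*(a) $c\le d_k\le C$ for $k\ne k_0$, and $c\le\alpha^2(m+1)^2d_{k_0}\le C$.*

*(b) For some $\varphi$ supported on the path, $\bar{\boldsymbol x}=G\varphi+\boldsymbol p$ satisfies $\xi_{k_0}(\bar{\boldsymbol x})=1$ and $\xi_k(\bar{\boldsymbol x})=0$ for the other $k\in E$.*

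*(c) For every $\boldsymbol x$, there is a $\psi$ supported on the path such that*

$$\|\boldsymbol x-G\psi-\xi_{k_0}(\boldsymbol x)\boldsymbol p\|_E\le C\|\xi(\boldsymbol x)\|_E .$$

*Proof.* We will fix a large constant $K$, and then a small constant $\eta$. Put $\Lambda=K^2\alpha(m+1)$, $\varphi(v_i)=\Lambda/K$ and $\varphi(u_i)=\pm\Lambda$. The signs are chosen below.

**The schedule.** Begin with $\mathrm{st}(u_0)$, in a greedy order from any edge $k_0$. This is block 0. For $i=1,\dots,m$, define block $i$ as follows.

Take a greedy order of $\mathrm{st}(v_i)$ starting from $e^-=u_{i-1}v_i$. Let $Y_i$ be the set of edges strictly between $e^-$ and $e^+=v_iu_i$ in this order. Since the path is induced, $e^-$ is not coupled to $\mathrm{st}(u_i)$. Hence $I_{e^+}\ge c_0$ implies that $|a_{e^+j}|\ge c_1>0$ for some $j\in Y_i$.

There are boundedly many numbers $|a_{kj}|$ with $k\in\mathrm{st}(u_i)$ and $j\in Y_i$. By the pigeonhole principle, none lies in $[\eta\theta_i,\theta_i)$ for some $\theta_i$ with $c_1\eta^C\le\theta_i\le c_1$.

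Let $j_i$ be the first edge of $Y_i$ such that $|a_{k_ij_i}|\ge\theta_i$ for some $k_i\in\mathrm{st}(u_i)$. Let $S_i$ be the initial segment of $Y_i$ ending with $j_i$. Then

$$|a_{kj}|<\eta\theta_i\qquad(k\in\mathrm{st}(u_i),\ j\in S_i\setminus\{j_i\}). \tag{9}$$

Block $i$ consists of $S_i$, followed by $\mathrm{st}(u_i)$ in a greedy order from $k_i$.

After all the blocks, complete each $\mathrm{st}(v_i)$ in a greedy order from $S_i\cup\{e^-,e^+\}$.

Because the path is induced, an edge of $S_i$ is coupled to earlier edges only in $\mathrm{st}(u_{i-1})\cup S_i$. An edge of $\mathrm{st}(u_i)$ is coupled to earlier edges only in $S_i\cup\mathrm{st}(u_i)$.

**Proof of (a) and (b).** Choose the sign of $\varphi(u_0)$ so that $\bar x_{k_0}>0$, and set

$$d_{k_0}=\bar x_{k_0}^{-2},\qquad d_k=-f_k(\bar{\boldsymbol x})/\bar x_k\quad(k\ne k_0).$$

This gives (b), provided that the $d_k$ are positive. There are three cases.

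1. Let $k\in\mathrm{st}(v_i)\setminus\{e^-,e^+\}$. Each of $\mathrm{st}(u_{i-1})$ and $\mathrm{st}(u_i)$ is entirely before or entirely after $k$. Since $AG=0$, the potentials at these two vertices contribute nothing to $f_k$. Thus $d_k=I_k+O(K\alpha/\Lambda)=I_k+O(1/K)$, where $I_k\ge c_0$ is the value in the greedy order.

2. Let $k\in\mathrm{st}(u_i)\setminus\{k_i\}$. The potential at $u_i$ has modulus $\Lambda$, and all other contributions are $O(\Lambda/K)$. Again $d_k=I_k+O(1/K)$.

3. Let $k=k_i$ with $i\ge1$. By (9), the term with $j=j_i$ dominates $f_k(\bar{\boldsymbol x})$ when $\eta$ is small. Hence $c\theta_i\Lambda/K\le|f_k(\bar{\boldsymbol x})|\le C\Lambda/K$. This sum does not depend on $\varphi(u_i)$, so we can choose the sign of $\varphi(u_i)$ to make $d_k$ positive. Then $c\theta_i/K\le d_k\le C$.

Fix $K$ so that $d_k\ge c_0/2$ in the first two cases. This proves (a) and (b) for any sufficiently small fixed $\eta$.

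**Proof of (c).** Solving $\xi_k=0$ successively on block $i$ defines two linear maps. The map $P_i$ takes values on $\mathrm{st}(u_{i-1})$ to values on $S_i$. The map $F_i$ takes values on $S_i$ to values on $\mathrm{st}(u_i)$.

We have $\|P_i\|\le C$. By (9) and the three bounds on $d_k$, every column of $F_i$ except column $j_i$ has norm at most $CK\eta$. These constants do not depend on $\eta$.

Let $\boldsymbol X_i$ and $\bar{\boldsymbol X}_i$ be the restrictions of $\boldsymbol x$ and $\bar{\boldsymbol x}$ to $\mathrm{st}(u_i)$. By (b), $F_i$ maps $\bar{\boldsymbol x}|_{S_i}$ to $\bar{\boldsymbol X}_i$. All entries of $\bar{\boldsymbol x}|_{S_i}$ have modulus comparable to $\Lambda/K$. Therefore, for every $\boldsymbol g$,

$$\left\|F_i\boldsymbol g-\frac{g_{j_i}}{\bar x_{j_i}}\bar{\boldsymbol X}_i\right\|\le CK\eta\|\boldsymbol g\|. \tag{10}$$

Define amplitudes $\beta_i$ and remainders $\boldsymbol e_i$ by

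$$\boldsymbol e_i=\boldsymbol X_i-\beta_i\bar{\boldsymbol X}_i,\qquad\beta_0=\xi_{k_0}(\boldsymbol x),\qquad\beta_i=\beta_{i-1}+\frac{(P_i\boldsymbol e_{i-1})_{j_i}}{\bar x_{j_i}} .$$

Let $\epsilon_i$ be the norm of $\xi(\boldsymbol x)$ on block $i$. Since $\boldsymbol e_0$ vanishes at $k_0$, we have $\|\boldsymbol e_0\|\le C\epsilon_0$. By (7),

$$\|\boldsymbol X_i-\beta_{i-1}\bar{\boldsymbol X}_i-F_iP_i\boldsymbol e_{i-1}\|\le C_\eta\epsilon_i .$$

Now fix $\eta$ so small that (10) gives

$$\|\boldsymbol e_i\|\le\tfrac12\|\boldsymbol e_{i-1}\|+C\epsilon_i .$$

Also, $\Lambda|\beta_i-\beta_{i-1}|\le C\|\boldsymbol e_{i-1}\|$. Hence

$$\sum_i\|\boldsymbol e_i\|^2+\Lambda^2\sum_i|\beta_i-\beta_{i-1}|^2\le C\|\xi(\boldsymbol x)\|_E^2 . \tag{11}$$

Put $\psi=\beta_i\varphi$ at $u_i$ and $v_i$. On the stars of these two vertices, write

$$\boldsymbol x-G\psi-\beta_0\boldsymbol p=(\boldsymbol x-\beta_i\bar{\boldsymbol x})+(\beta_iG\varphi-G\psi)+(\beta_i-\beta_0)\boldsymbol p .$$

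The first term equals $\boldsymbol e_i$ on $\mathrm{st}(u_i)$. On $\mathrm{st}(v_i)$, a bounded number of steps of (7) bounds it by

$$C\left(\|\boldsymbol e_{i-1}\|+\|\boldsymbol e_i\|+\|\xi(\boldsymbol x)\|_{\mathrm{st}(v_i)}\right).$$

The second term is bounded by $C\Lambda$ times the adjacent increments of $\beta$. For the third term, the Cauchy–Schwarz inequality gives

$$\alpha^2\sum_i|\beta_i-\beta_0|^2\le\alpha^2m^2\sum_i|\beta_i-\beta_{i-1}|^2 .$$

Since $\alpha m\le\Lambda$, summing the squares and using (11) proves (c). □

### 3.3 | Completing a cut in bounded depth

A *chain* in a cut $Z$ is a sequence of edges of $Z$ in which consecutive edges lie in a common face.

**Lemma 4.** *Suppose that $S_0\subset Z$ is already scheduled, and that every edge of $Z$ is joined to $S_0$ by a chain of bounded length. Then $Z\setminus S_0$ can be scheduled in a bounded number of groups such that*

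- *no two edges of a group lie in a common tetrahedron;*
- *$c\le I_k(S)\le C$ for each $k$, where $S$ is the part of $Z$ scheduled before $k$.*

*Proof.* Fix $k_*\in Z$. Give each edge and each tetrahedron the weight $\pi=\exp(-\gamma r)$, where $r$ is the distance from its barycenter to that of $k_*$ and $0<\gamma\le1$. For $S_0\subset S\subset Z$, put

$$W(S)=\sum_{k\in Z\setminus S}\pi_k .$$

The chain from any $k\in Z\setminus S$ to $S_0$ passes a face with one edge in $S$ and one in $Z\setminus S$. Thus a tetrahedron for which (8) is at least $c$ lies at bounded distance from $k$. Within one tetrahedron, the weights differ by a factor $1+O(\gamma)$. Hence

$$\sum_{k\in Z\setminus S}\pi_kI_k(S)\ge\sum_T\pi_T\,\boldsymbol\zeta_S^{\mathrm T}A_T\boldsymbol\zeta_S-C\gamma W(S)\ge(c-C\gamma)W(S).$$

Fix $\gamma$ so that the last factor is a positive constant $2c_2$. Since $I_k\le C$, the edges with $I_k(S)\ge c_2$ carry a fixed fraction of $W(S)$.

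Color the edges with boundedly many colors, so that edges of a common tetrahedron have different colors. In one round, visit the colors in turn. For each color, schedule all its remaining edges whose current value of $I_k$ is at least $c_2$.

Consider an edge with $I_k\ge c_2$ at the start of a round. Either it is scheduled in that round, or its value changes because a neighbor is scheduled. Therefore each round multiplies $W$ by at most $1-c$.

Initially $W\le C$, whereas $W\ge1$ as long as $k_*$ is unscheduled. Thus $k_*$ is scheduled after boundedly many rounds. The procedure does not depend on $k_*$, so this holds for every edge. □

### 3.4 | Construction of the ordering and the diagonal

Fix a large constant $R$, and then a constant $s_0$ much larger than $R$.

Divide the original domain once into finitely many tetrahedra, independently of the mesh. Their dilations are the *cells* of level 0. A cell $Q$ is *active* if its diameter $s_Q$ is at least $s_0$.

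The *core* $Q^-$ of an active cell is obtained by moving each face inward by $10R$, and is similar to $Q$. The *children* of $Q$ are the eight tetrahedra of the regular refinement of $Q^-$. With Bey's rule [18], only finitely many similarity classes occur. Cells of one level have disjoint interiors, and cells of level $j$ have diameter at most $C2^{-j}\ell$.

For an active $Q$, put $\rho(y)=\operatorname{dist}(y,Q^-)$. For $\nu=1,2,3,4$, choose a number $r_\nu\in[2\nu R,2\nu R+1]$ that is not a vertex value of $\rho$. For $\tau=(Q,\nu)$, let $\chi_\tau$ be the indicator of the vertices with $\rho<r_\nu$, and let $Z_\tau$ be its cut.

This cut lies in the *shell* $|\rho-r_\nu|\le R/2$. The shell is contained in $Q\setminus Q^-$ and has $O(s_Q^2)$ vertices. Different shells are at least $R/2$ apart.

**Lemma 5.** *Each shell contains an induced path with an even number of edges, such that every edge of $Z_\tau$ is joined by a chain of bounded length to an edge of the path that belongs to $Z_\tau$.*

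*Proof.* Outside $Q^-$ and inside $Q$, the function $\rho$ increases with slope at least $c$ along rays from the incenter. Hence the ray and the value $\rho-r_\nu$ give bi-Lipschitz coordinates on the shell. They identify it with the product of a sphere of radius $s_Q$ and $[-R/2,R/2]$. The distortion does not depend on $R$.

In the shell, $\nabla\rho$ has Lipschitz constant $O(1/R)$. For large $R$, the piecewise linear interpolant of $\rho$ therefore also increases strictly along the rays. Its level set at $r_\nu$ is a continuous radial graph, and $|\rho-r_\nu|\le1$ on it.

This level set is a polyhedral surface. Its vertices correspond to the edges of $Z_\tau$, and its sides correspond to mesh faces. Lift great circle arcs to the surface and follow the boundaries of the polygons they meet. This shows that two edges of $Z_\tau$ at bounded distance are joined by a chain of bounded length.

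It remains to find a path that crosses the surface near every point. On the sphere, take a spiral of pitch $R$ that starts and ends at distance $R$ from the poles. After each length $R$, let the second coordinate move from $R/4$ to $-R/4$ or back. This gives an arc in the shell. Any two of its points at distance at most 3 are joined by a subarc of length at most $C_0$, where $C_0$ does not depend on $R$.

The vertices of the tetrahedra that meet the arc induce a connected subgraph. A shortest path in this subgraph between the two ends is induced. Assign to each of its vertices a point of the arc within distance 1. Consecutive assigned points are at most $C_0$ apart along the arc.

If $R$ is much larger than $C_0$, the path therefore passes from one side of $\rho=r_\nu$ to the other near each crossing of the arc. Delete its last edge if necessary to make its length even. □

In this section, we use only $\nu=1,2,3$. Let $o_Q$ be the barycenter of $Q$, and define

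$$g_\tau(y)=\frac{(y-o_Q)_\nu}{s_Q},\qquad(\boldsymbol p_\tau)_k=g_\tau(\text{head of }k)\,(G\chi_\tau)_k . \tag{12}$$

On each tetrahedron, $\boldsymbol p_\tau$ differs from a multiple of $G\chi_\tau$ by $O(1/s_Q)$. It is nonzero on $O(s_Q^2)$ tetrahedra. Hence $\|\boldsymbol p_\tau\|_A\le C$.

---

**Algorithm 1** Ordering and diagonal for E-SSOR

1. Construct the cells, the cuts $Z_\tau$ and the paths of Lemma 5.
2. For each $\tau$:
   1. Schedule the union $E_\tau$ of the stars of the path and set its diagonal by Lemma 3, with $\boldsymbol p=\boldsymbol p_\tau$ and $\alpha=1$.
   2. Schedule $Z_\tau\setminus E_\tau$ by Lemma 4, with $S_0=Z_\tau\cap E_\tau$. Set $d_k=I_k(S)$.
3. Schedule all remaining unknowns in any order, with $d_k=d_*:=2\max_i\sum_j|a_{ij}|$.
4. Number the unknowns in the reverse of the schedule.

---

### 3.5 | Convergence analysis

We use two published results. We state them for the dilated domain, and they hold for both boundary conditions.

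*Discrete Poincaré inequality* [19]. Every $\boldsymbol x$ can be changed by an element of $N(A)$ so that $\|\boldsymbol x\|\le C\ell\|\boldsymbol x\|_A$.

*Discrete regular decomposition* [13,20]. For every $\boldsymbol x$, there are an edge vector $\boldsymbol x'$, a continuous piecewise linear function $q$ and a field $\boldsymbol w\in H^1(\Omega)^3$ such that $\boldsymbol x=\boldsymbol x'+Gq$ and

$$\|\boldsymbol x_h'-\boldsymbol w\|^2+\|\nabla\boldsymbol w\|^2+\ell^{-2}\|\boldsymbol w\|^2+\ell^{-2}\|\nabla q\|^2+\ell^{-4}\|q\|^2\le C\left(\|\boldsymbol x\|_A^2+\ell^{-2}\|\boldsymbol x\|^2\right). \tag{13}$$

With the essential boundary condition, $\boldsymbol x'$ and $q$ vanish on the boundary.

For $g\in H^1(\Omega)$, let $\bar g_Q$ be its mean on $Q$. Let $\delta_Qg$ be $\bar g_Q$ minus the mean on the parent of $Q$, with $\delta_Qg=\bar g_Q$ at level 0. Put

$$g^{[\nu]}=\sum_Q(\delta_Qg)\chi_{Q,\nu},$$

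where sums over $Q$ always run over the active cells. Let $\Omega_y$ be the union of the mesh tetrahedra at a vertex $y$.

**Lemma 6.** *For every $\nu$,*

$$\sum_Qs_Q^2|\delta_Qg|^2+\sum_y\|g-g^{[\nu]}(y)\|_{\Omega_y}^2\le C\left(\ell\|\nabla g\|^2+\ell^{-1}\|g\|^2\right).$$

*Proof.* If $Q$ has a parent $Q'$, the Poincaré inequality gives $s_Q^2|\delta_Qg|^2\le Cs_Q\|\nabla g\|_{Q'}^2$. At level 0, we have $s_Q^2|\delta_Qg|^2\le C\ell^{-1}\|g\|^2$.

Let $Q$ be the smallest active cell with $\chi_{Q,\nu}(y)=1$. The sum defining $g^{[\nu]}(y)$ telescopes to $\bar g_Q$. Moreover, $\Omega_y\subset Q$, and $y$ is at bounded distance from a face of a child of $Q$. Thus these sets $\Omega_y$ lie in boundedly many slabs of bounded width.

The scaled trace inequality and the Poincaré inequality give

$$\|g-\bar g_Q\|_{Q\cap\mathrm{slab}}^2\le C\left(s_Q^{-1}\|g-\bar g_Q\|_Q^2+s_Q\|\nabla g\|_Q^2\right)\le Cs_Q\|\nabla g\|_Q^2 .$$

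If there is no such $Q$, then $g^{[\nu]}(y)=0$ and $y$ is at bounded distance from a face of level 0. The trace inequality on $\Omega$ bounds these terms by $C(\ell\|\nabla g\|^2+\ell^{-1}\|g\|^2)$.

Finally, $\sum_Qs_Q\|\nabla g\|_Q^2\le C\sum_j2^{-j}\ell\|\nabla g\|^2$. □

*Proof of Theorem 1.* Let $\bar{\boldsymbol x}_\tau$ be the vector of Lemma 3(b). It differs from $\boldsymbol p_\tau$ by a gradient and is supported in $J_\tau=E_\tau\cup Z_\tau$. Different sets $J_\tau$ are not coupled. We prove three points.

(Point 1) $\|\boldsymbol x\|_A\le C\|\xi(\boldsymbol x)\|$ for all $\boldsymbol x$.

(Point 2) $\|\xi(\boldsymbol e+\sum_\tau c_\tau\bar{\boldsymbol x}_\tau)\|^2\le C(\|\boldsymbol e\|^2+\sum_\tau c_\tau^2)$ for all $\boldsymbol e$ and $c_\tau$.

(Point 3) Modulo $N(A)$, every $\boldsymbol x$ equals $\boldsymbol e+\sum_\tau c_\tau\boldsymbol p_\tau$ with $\|\boldsymbol e\|^2+\sum_\tau c_\tau^2\le C\ell\|\boldsymbol x\|_A^2$.

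Let $k\in Z_\tau\setminus E_\tau$. If $\psi$ is supported on the path, then $\xi_k(G\psi)=0$, because $G\psi$ is a null vector supported on earlier edges. Also, $\xi_k(G\chi_\tau)=0$ by the choice of $d_k$. Hence $\xi_k(\boldsymbol p_\tau)=O(1/s_Q)$, and

$$\|\xi(\boldsymbol p_\tau)\|_{Z_\tau\setminus E_\tau}\le C. \tag{14}$$

We begin with (Point 1). Let $\boldsymbol x_\tau$ agree with $\boldsymbol x$ on $J_\tau$ and vanish elsewhere. Take $\psi$ from Lemma 3(c), and put

$$\boldsymbol e=\boldsymbol x_\tau-G\psi-\xi_{k_0}(\boldsymbol x)\boldsymbol p_\tau .$$

By Lemma 3(c) and (14), both $\|\boldsymbol e\|_{E_\tau}$ and $\|\xi(\boldsymbol e)\|_{Z_\tau\setminus E_\tau}$ are at most $C\|\xi(\boldsymbol x)\|_{J_\tau}$. Apply (7) to the boundedly many groups of Lemma 4 in turn. This gives the same bound for $\|\boldsymbol e\|$, and hence

$$\|\boldsymbol x_\tau\|_A\le C\|\xi(\boldsymbol x)\|_{J_\tau}.$$

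Thus $\hat{\boldsymbol x}=\sum_\tau\boldsymbol x_\tau$ satisfies $\|\hat{\boldsymbol x}\|_A\le C\|\xi(\boldsymbol x)\|$.

On the unknowns of step 3, the remainder $\check{\boldsymbol x}=\boldsymbol x-\hat{\boldsymbol x}$ satisfies

$$d_*\check x_k+f_k(\check{\boldsymbol x})=\sqrt{d_*}\,\xi_k(\boldsymbol x)-(A\hat{\boldsymbol x})_k .$$

The operator $f$ has norm at most $d_*/2$. Therefore $\|\check{\boldsymbol x}\|\le C\|\xi(\boldsymbol x)\|$, and (Point 1) follows.

We turn to (Point 2). All $d_k$ lie in $[c,C]$, except at the first edge of each $E_\tau$. At those edges, $f_k=0$ and $d_k\le C$. Hence $\|\xi(\boldsymbol e)\|\le C\|\boldsymbol e\|$ for every $\boldsymbol e$.

By Lemma 3(b) and (14), $\|\xi(\bar{\boldsymbol x}_\tau)\|_{J_\tau}\le C$, and $\xi(\bar{\boldsymbol x}_\tau)$ vanishes on every other $J_{\tau'}$. On the unknowns of step 3,

$$\xi\Big(\sum_\tau c_\tau\bar{\boldsymbol x}_\tau\Big)=d_*^{-1/2}A\sum_\tau c_\tau\boldsymbol p_\tau .$$

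The squared norm of this vector is at most $C\sum_\tau c_\tau^2$. This proves (Point 2).

For (Point 3), apply the discrete Poincaré inequality and then (13). The right side of (13) is now at most $C\|\boldsymbol x\|_A^2$.

For an edge $k$ with tail $y$ and edge vector $\boldsymbol t_k$, put

$$e_k=x_k'-\sum_{\nu=1}^3(\boldsymbol t_k)_\nu\,w_\nu^{[\nu]}(y).$$

Also put $c_{Q,\nu}=-s_Q\,\delta_Qw_\nu$. By (12),

$$\big(G(g_\tau\chi_\tau)\big)_k=(\boldsymbol p_\tau)_k+\chi_\tau(y)(\boldsymbol t_k)_\nu/s_Q .$$

Consequently,

$$\boldsymbol x'=\boldsymbol e+\sum_\tau c_\tau\boldsymbol p_\tau+G\Psi,\qquad\Psi=-\sum_\tau c_\tau g_\tau\chi_\tau . \tag{15}$$

Constant fields belong to the local Nédélec space. Norm equivalence on one tetrahedron therefore gives

$$|e_k|^2\le C\|\boldsymbol x_h'-\boldsymbol w\|_{\Omega_y}^2+C\sum_{\nu=1}^3\|w_\nu-w_\nu^{[\nu]}(y)\|_{\Omega_y}^2 .$$

Lemma 6 and (13) now prove (Point 3).

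By Lemma 1, the three points place the nonzero eigenvalues in $[c/\ell,C]$. Each path has $O(\ell^2)$ vertices, so Lemma 3(a) gives the stated bounds on $D$.

Locating the vertices in the hierarchy of cells takes $O(n\log n)$ operations. The rest of Algorithm 1 consists of breadth-first searches in disjoint shells and bounded work per edge.

Finally, Eisenstat's trick uses only the identity $A=(D+L)+(D+L^{\mathrm T})-(2D-D_0)$, so it applies to our $D$. The iteration and operation counts follow from (6), since $n$ is of order $h^{-3}$. □

## 4 | E-SSOR FOR THE QUASISTATIC PROBLEM

**Theorem 2.** *Under the assumptions of Sections 1.1 and 1.2, all the conclusions of Theorem 1 hold for the matrix $\mathcal A$ of (5).*

*Proof.* A diagonal scaling of the unknowns preserves the form (3). After dilation and scaling of the nodal unknowns, (5) becomes

$$\mathcal E(\boldsymbol x,V)=\|\boldsymbol x\|_A^2+\|\ell^{-1}\boldsymbol x+GV\|_B^2 ,$$

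where the mass matrix $B$ has eigenvalues in $[c,C]$. The entries of $\mathcal A$ are bounded, and the vectors $\boldsymbol z(\psi)=(G\psi,-\psi/\ell)$ are null vectors.

We now also use the fourth shell, with

$$\boldsymbol p_{Q,4}=(\ell/s_Q)\,G\chi_{Q,4},\qquad\alpha=\max(1,\ell/s_Q).$$

All four kinds of $\boldsymbol p_\tau$ satisfy $\mathcal E(\boldsymbol p_\tau,0)\le C$, and we still have $\alpha(m+1)=O(\ell^2)$.

**The paths.** Schedule the edges of $E_\tau$ as in Lemma 3. Then append the nodal unknowns at the $u_i$, and after them those at the $v_i$. Put $\bar{\boldsymbol x}=\boldsymbol z(\varphi)+(\boldsymbol p_\tau,0)$, and define the $d_k$ by the same formulas, using $\mathcal A$.

The edge block of $\mathcal A$ differs from $A$ by $O(\ell^{-2})$ and couples only edges of a common tetrahedron. Active cells exist only if $\ell\ge cs_0$. Thus, for large $s_0$, the perturbation is smaller than every $\eta\theta_i/K^2$. The three bounds on $d_k$, and also (10) and (11), remain valid.

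At a path vertex $y$, we obtain $d_y=(G^{\mathrm T}BG)_{yy}+O(1/K)$. For $y=u_i$, this holds because the potential at $u_i$ dominates. For $y=v_i$, it holds because the null vectors of the two adjacent vertices are complete. Hence $c\le d_y\le C$ if $K$ is large.

The nodal unknowns add two steps of bounded local dependence to the proof of Lemma 3(c). Thus Lemma 3 holds on the enlarged set, with $\boldsymbol z(\psi)$ in place of $G\psi$.

**The remaining unknowns.** On $Z_\tau\setminus E_\tau$, use the schedule and diagonal obtained from $A$. The mass term changes $\xi_k(\boldsymbol p_\tau)$ by $O(\alpha\ell^{-2})=O(1/s_Q)$, so (14) holds. Apply step 3 of Algorithm 1 to $\mathcal A$, including the remaining nodal unknowns. The proofs of (Point 1) and (Point 2) then apply without further change.

**The decomposition.** Two vectors $(\boldsymbol x,V)$ with the same value of $\boldsymbol x+\ell GV$ differ by a null vector. Apply (13) to this value. Its right side is at most $C\mathcal E$, where $\mathcal E=\mathcal E(\boldsymbol x,V)$. As in (15),

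$$\boldsymbol x+\ell GV=\boldsymbol e+\sum_{Q}\sum_{\nu\le3}c_{Q,\nu}\boldsymbol p_{Q,\nu}+G(q+\Psi),\qquad\|\boldsymbol e\|^2+\sum c_{Q,\nu}^2\le C\ell\mathcal E .$$

We claim that

$$q+\Psi=\sum_Qb_Q\chi_{Q,4}+q_0,\qquad\sum_Qs_Q^2b_Q^2+\sum_yq_0(y)^2\le C\ell^3\mathcal E . \tag{16}$$

For $q$, such a splitting follows from Lemma 6 and (13).

For $\Psi$, fix $\nu\le3$ and a vertex $y$. Let $Q_0\supset\dots\supset Q_m$ be the active cells with $\chi_{Q,\nu}(y)=1$, and let $\bar w_j$ be the mean of $w_\nu$ on $Q_j$. By summation by parts, their contribution to $\Psi(y)$ is

$$\sum_{j=1}^m\bar w_{j-1}\,(o_{Q_j}-o_{Q_{j-1}})_\nu+\bar w_m\,(y-o_{Q_m})_\nu .$$

The sum is a combination of the $\chi_{Q,\nu}$, with coefficients bounded by $Cs_Q$ times the modulus of the parent mean. Replace each $\chi_{Q,\nu}$ by $\chi_{Q,4}$. The difference is supported on $O(s_Q^2)$ vertices of $Q\setminus Q^-$, and these supports are disjoint for different cells. The last term is at most $s_Q|\bar{\boldsymbol w}_Q|$ on the $O(s_Q^2)$ vertices for which $Q_m=Q$.

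The total cost of $\Psi$ in (16) is therefore at most

$$C\sum_Qs_Q^4|\bar{\boldsymbol w}_Q|^2\le C\sum_Qs_Q\|\boldsymbol w\|_Q^2\le C\ell\|\boldsymbol w\|^2\le C\ell^3\mathcal E .$$

This proves (16). Taking $c_{Q,4}=s_Qb_Q/\ell$ and the remainder $(\boldsymbol e,q_0/\ell)$ gives (Point 3) for $\mathcal A$. The proof ends as for Theorem 1. □

## 5 | COMPARISON WITH THE STANDARD DIAGONAL

The freedom in $D$ cannot be replaced by a choice of ordering and relaxation parameter.

**Theorem 3.** *On every mesh as in Section 1.1, there is a piecewise constant scalar $\mu$ with $1\le\mu\le\mu_1$, where $\mu_1$ depends only on $\gamma_0$, with the following property. For the matrix (4), every ordering and every $\omega\in(0,2)$, the choice $D=D_0/\omega$ gives $\kappa\ge ch^{-2}$.*

*Proof.* Color the tetrahedra with $1,\dots,m$, where $m$ is bounded, so that tetrahedra with a common edge have different colors. Set $\mu=K^i$ on color $i$. For an edge $k$, let $T(k)$ be the tetrahedron of highest color that contains it.

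Write $D_0^{-1}L^{\mathrm T}=U_0+U_1$, where row $k$ of $U_0$ contains only the contribution of $T(k)$. Then $\|U_0\|\le C$ and $\|U_1\|\le C/K$, with $C$ independent of $K$.

If $(U_0)_{kj}\ne0$, then $j>k$, and either $T(j)=T(k)$ or $T(j)$ has a higher color. Hence $U_0^{6m}=0$, and $\|(I+\omega U_0)^{-1}\|\le C$. For a sufficiently large fixed $K$, the inverse of $I+\omega(U_0+U_1)$ is also bounded. It follows that

$$\boldsymbol x^{\mathrm T}M\boldsymbol x\ge(c/\omega)\|\boldsymbol x\|^2 .$$

Fix a nonzero field $\boldsymbol F$ that is the curl of a smooth field with compact support in the original domain. It is orthogonal to all curl-free fields. For large $\ell$, the interpolant $\boldsymbol x$ of $\boldsymbol F(y/\ell)$ satisfies

$$\|\boldsymbol x\|_A^2\le C\ell,\qquad\min_{\boldsymbol z\in N(A)}\|\boldsymbol x+\boldsymbol z\|^2\ge c\ell^3 .$$

Thus the smallest nonzero eigenvalue of $M^{-1}A$ is at most $C\omega\ell^{-2}$. The largest is at least $a_{11}/M_{11}=\omega$. For bounded $\ell$, the assertion follows from $\kappa\ge1$. □

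## 6 | CONCLUDING REMARK

We showed that a choice of ordering and diagonal gives E-SSOR the effective condition number $O(h^{-1})$ for static and quasistatic edge element systems. This holds on every quasi-uniform tetrahedral mesh, for coefficients between fixed positive bounds. For the static problem, the standard diagonal cannot give such a guarantee.

The results concern the asymptotic order in exact arithmetic. The constants in the construction are large, and we have not tested it numerically. For inconsistent systems, the limit solves (2) with the constructed $M$ and need not be a Euclidean least squares solution. We do not know whether the order $h^{-1}$ is optimal over all such meshes, or whether the assumptions of quasi-uniformity and bounded contrast can be removed.
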